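# Trading Example Queries for Example Tuples When Learning a Bayesian Net

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that fills in the CP-tables of a Bayesian net can draw on two kinds of examples: tuples from the world, and unlabeled queries from the net's users. We ask how many tuples the queries can replace when the given structure is correct. Suppose the net has $N$ binary variables and $K$ table rows, the learner sees $s$ queries, and the target root-mean-square error is $\epsilon$. Up to logarithmic factors, the worst-case number of tuples needed is

$$\frac1{\epsilon^2}+\min\left\{\frac{\sqrt{NK}}{\epsilon},\ \frac{K}{\epsilon\sqrt s},\ \frac{K}{\epsilon^2 s}\right\}.$$

This holds when $K=N2^d$ for an in-degree $d\ge2$ with $2^d\le\min\{N,\epsilon^{-2}\}$. If conditioning events can have probability as small as $\lambda$, the bound is divided by $\lambda$. Unlabeled queries can save a factor of order $N$ in tuples, and never more. About $K$ of them secure the whole saving, at any accuracy.

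## 1 INTRODUCTION

A Bayesian net (BN) is usually built in order to be consulted. Greiner, Grove and Schuurmans [GGS97] therefore proposed scoring a net by the squared error of its answers, averaged over the queries its users ask. Their learner has two sources of information: complete tuples, drawn from the distribution of events, and example queries, drawn from the distribution of queries.

The two sources can have very different prices. Suppose a net models the faults of an industrial plant. Each tuple requires a full inspection, while the operators' past questions sit in a log, without answers. If the structure of the net is wrong, the log tells us which errors are tolerable. If the structure is right, the log appears useless, since the true tables answer every question perfectly. Section 4 of [GGS97] asks whether knowledge of the queries can nevertheless help with a finite sample, and leaves this open.

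We ask a quantitative question: *what is the exchange rate between example queries and example tuples?* There is such a rate because the learner must commit to a net. The raw sample answers any one query about a common event well, but it violates the independencies in the structure. Restoring them introduces errors, and the example queries tell the learner where those errors can be hidden.

Section 2 defines the model. Section 3 gives two learners and a lower bound that applies to every learner. Section 4 combines them into the trade-off stated above. All proofs are in the Appendix.

**Related Results:** The closest work is [GGS97]. Its Theorem 7, with the extension to unlabeled queries, uses roughly $NK/\epsilon^4$ queries in our notation, together with enough tuples to label each one. That result does not need a correct structure. We do assume one, and obtain a dependence of each sample size on the other, with a matching lower bound. We know of no earlier result of this kind.

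Other sample bounds for BNs measure the distance between whole distributions [FY96, Das97]. In total variation, the optimal number of tuples is about $N2^d/\epsilon^2$ [CDKS17, Appendix A]. Our bound is about $\epsilon^{-2}+N2^{d/2}/\epsilon$ even with no example queries. Van Allen et al. [VSGH08] give asymptotic error bars for one fixed query. Bickel and Ritov [BR03] ask when a single nonparametric estimate can be plugged into many functionals, which is similar in spirit to our case $s=0$.

Several of our tools are borrowed. Lemma 2 combines minimum-distance estimation [Yat85], multiplicative weights [FS97] and online-to-batch conversion [CCG04]. It was suggested by the information-theoretic bias bounds of [RZ16]. The "guarded net" of Lemma 4 adapts the fictitious estimators of off-policy evaluation [XMW19, YW20], with a different guard that needs no lower bound on row probabilities. Queries that correlate slightly with many hidden parameters, as in our lower bound, are familiar from fingerprinting arguments [HU14].

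## 2 FRAMEWORK

Let $G$ be a directed acyclic graph on binary variables $V_1,\dots,V_N$, listed in topological order. A *row* $r$ is a variable together with an assignment to its parents. We also write $r$ for the event that the parents take this assignment. Let $K\ge N$ be the number of rows, so $K\le N2^d$ if the in-degree is at most $d$. A net in $\mathcal{BN}(G)$ gives each row a probability that its variable is 1. Throughout, the event distribution $p$ belongs to $\mathcal{BN}(G)$. Its entries are arbitrary numbers in $[0,1]$.

A *query* $q=(\mathbf x,\mathbf y)$ consists of assignments to two disjoint sets of variables. There are at most $5^N$ queries. A net $B$ answers $B(\mathbf x\mid\mathbf y)$, which we take to be 0 if $B(\mathbf y)=0$. For a distribution $sq$ over queries, the score is

$$\mathrm{err}(B)=\mathbb E_{(\mathbf x,\mathbf y)\sim sq}\,[B(\mathbf x\mid \mathbf y)-p(\mathbf x\mid \mathbf y)]^2 .$$

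As in Corollary 5 of [GGS97], we assume $p(\mathbf y)\ge\lambda$ for every query in the support of $sq$. Subject to this, the pair $(p,sq)$ is arbitrary.

A learner knows $G$. It receives $m$ tuples from $p$ and $s$ unlabeled queries from $sq$, all independent. It may randomize, and it must output a net in $\mathcal{BN}(G)$. Let $m^*_G(s)$ be the least $m$ for which some learner achieves $\mathbb E\,\mathrm{err}\le\epsilon^2$ for all pairs $(p,sq)$.

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We write $\hat p$ for the empirical distribution of the tuples, and $\nu(f)$ for the mean of a function $f$ under a distribution $\nu$. Finally, reading division by $s=0$ as $\infty$, put

$$\Psi(K,s)=\min\left\{\frac{\sqrt{NK}}{\epsilon},\ \frac{K}{\epsilon\sqrt s},\ \frac{K}{\epsilon^2 s}\right\}.$$

## 3 LEARNING FROM TUPLES AND QUERIES

Some tuples are needed however much is known about the queries.

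**Observation 1** *If $G$ has an arc and $\epsilon\le1/8$, then $m_G^*(s)>1/(200\lambda\epsilon^2)$ for every $s$. This holds even for a learner that is told $sq$.*

The rest of this section concerns the cost above this floor. For $m\ge2$, put

$$J=1+\min\{N,\ K\ln(Km)/s\}.$$

Informally, $J$ measures how much a new query can still reveal about $p$ once $s$ queries have been seen.

### 3.1 USING THE EXAMPLE QUERIES

Suppose $p$ were drawn from a known prior. A net sampled from the posterior would then be accurate on any query fixed in advance. It could fail only on queries that are correlated with $p$.

Our learner exploits this by building a prior from the example queries. For each example, it raises the weight of those candidate truths under which it *would have answered badly*. This needs no labels. The true candidate's weight cannot rise forever, so the learner cannot keep answering badly.

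**Lemma 2** *Let $\mathcal N$ be a finite set of nets, and let $D$ denote the sample of tuples. For each $p\in\mathcal N$, suppose we are given a set $\mathcal G_p$ of samples and finite functions $\xi_q(p,D)\ge0$ such that, for every query $q$,*

$$\mathbb E_{D\sim p}\big[e^{\xi_q(p,D)}\,\mathbf 1(D\in\mathcal G_p)\big]\le C_0 .$$

*Then there is a rule that selects $p'\in\mathcal N$ from $D$ and $s$ example queries, with the following properties for all $p\in\mathcal N$ and all $sq$. Almost surely, $D\in\mathcal G_p$ implies $D\in\mathcal G_{p'}$. Moreover, for a fresh query $q\sim sq$,*

$$\mathbb E\big[\xi_q(p',D)\,\mathbf 1(D\in\mathcal G_p)\big]\le\ln(1+C_0)+\min\Big\{N\ln5,\ \frac{\ln|\mathcal N|}{s}\Big\}.$$

Taking $\xi_q$ to measure disagreement with the observed frequencies gives our first learner.

**Theorem 3** *For every $G$, some learner with $m$ tuples and $s$ queries has $\mathbb E\,\mathrm{err}\lesssim J/(\lambda m)$.*

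### 3.2 USING THE STRUCTURE

Theorem 3 pays the factor $J$ on the whole distribution. We can arrange to pay it only on the tuples that touch rarely observed rows, and use observed frequency estimates (OFE) everywhere else. For this we need to know that the errors of many frequency estimates do not accumulate.

Fix a set $\mathcal R$ of rows and a number $M>0$. Let $n_r$ count the sample tuples in row $r$. Define the *guarded net* $B^*_p$ one variable at a time. The tables of earlier variables determine $B_p^*(r)$ for each row $r$ of the current variable. Call $r$ *used* if

$$r\in\mathcal R,\qquad n_r\ge1,\qquad M\cdot B^*_p(r)\le n_r .$$

A used row gets its frequency estimate. Every other row gets its entry from $p$.

Call a random distribution $\nu$ *$M$-concentrated* if $\mathbb E\,e^{M\nu(f)}\le p(e^f)^M$ for every real function $f$ on tuples. For an integer $M$, this says that $\nu$ obeys the moment generating function bounds of $M$ independent draws from $p$.

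**Lemma 4** *For every $G$, $\mathcal R$ and $M$, the guarded net $B_p^*$ is $M$-concentrated.*

The second learner applies Lemma 2 to the rare rows only, and outputs the guarded net of the selected candidate.

**Theorem 5** *For every $G$, some learner with $2m$ tuples and $s$ queries has*

$$\mathbb E\,\mathrm{err}\lesssim\frac1{\lambda m}+\frac{KJ\ln(Km)}{(\lambda m)^2}.$$

Lemma 4 also gives a bound for the standard method.

**Proposition 6** *OFE, with unobserved rows filled arbitrarily, has $\mathbb E\,\mathrm{err}\lesssim 1/(\lambda m)+K^2/(\lambda m)^2$.*

### 3.3 A LOWER BOUND

**Theorem 7** *There are absolute constants $N_0,\epsilon_0>0$ with the following property. For all $N\ge N_0$, $\epsilon\le\epsilon_0$, $d\ge2$, $\lambda\in(0,1]$ and $s\ge0$, some $G$ with $N$ nodes and in-degree at most $d$ has*

$$m_G^*(s)\gtrsim\frac1\lambda\Big[\frac1{\epsilon^2}+\Psi\big(N\min\{2^d,N,\epsilon^{-2}\},\ s\ln(N/\epsilon)\big)\Big].$$

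The hard net has a random *address* and many rare *switches*. When a switch is on, it emits a bit that depends on the address. In every net with this structure, the switches are independent of the address. The learner must therefore commit to what each switch emits at addresses where it was never observed.

Each query collects a slight bias from every switch. The biases are too weak for the example queries to reveal, but together they shift the answer by a multiple of $\epsilon$. The main difficulty is that the learner may lie, as in Example 4.1 of [GGS97]. For instance, it may turn off the switches it knows least about and inflate the others. The proof covers every choice of tables.

## 4 HOW MUCH CAN THE QUERIES HELP?

Let $m^*_{N,d}(s)$ be the maximum of $m_G^*(s)$ over structures with $N$ nodes and in-degree at most $d$. In this section $N\ge N_0$, $\epsilon\le\epsilon_0$ and $d\ge2$.

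**Corollary 8** *For every $G$, with $\ell=\ln(K/(\lambda\epsilon))$,*

$$m_G^*(s)\lesssim\frac1\lambda\Big[\frac1{\epsilon^2}+\min\Big\{\frac N{\epsilon^2},\ \Psi(K\ell,s)\Big\}\Big].$$

*If $2^d\le\min\{N,\epsilon^{-2}\}$, then $m^*_{N,d}(s)$ equals $\lambda^{-1}[\epsilon^{-2}+\Psi(N2^d,s)]$ to within a factor $O(\ln(N/(\lambda\epsilon)))$ in each direction.*

Apart from logarithms, the first $2^d$ example queries buy nothing in the worst case. After that, quadrupling the queries halves the excess tuples. Beyond $s=\epsilon^{-2}$, doubling the queries halves the excess tuples, until the floor is reached.

At the two ends of this curve we can remove the logarithms.

**Corollary 9**

1. *For each fixed $d$, $m^*_{N,d}(0)=\Theta\big((\epsilon^{-2}+N/\epsilon)/\lambda\big)$, and OFE attains this.*
2. *If $\min\{2^d,N\}\ge\epsilon^{-2}$, then $m^*_{N,d}(0)=\Theta\big(N/(\lambda\epsilon^2)\big)$.*
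3. *If $G$ has an arc and $s\ge K\ln(K/(\lambda\epsilon))$, then $m_G^*(s)=\Theta\big(1/(\lambda\epsilon^2)\big)$.*

So the query distribution can help with a correct structure, by an unbounded factor, already at in-degree two. The largest possible factor has order $N$. The number of example queries that suffices for the full benefit depends on $\epsilon$ only logarithmically.

## 5 CONCLUSIONS

**Remaining Challenges:** Our bounds concern sample size only. The learners of Theorems 3 and 5 search over exponentially many nets, and we do not know whether efficient learners can follow the same curve. The constants in Theorem 7 are very large, and logarithmic gaps remain in Corollary 8. When $2^d>\min\{N,\epsilon^{-2}\}$, our bounds hold but do not match in general. We also say nothing about queries whose conditioning events are extremely rare, where the factor $1/\lambda$ can be far too pessimistic.

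**Contributions:** We have determined, up to logarithmic factors and in the range stated, how unlabeled queries substitute for tuples when the structure is correct. Table 1 summarizes the result.

| Example queries | Tuples needed, in addition to $\epsilon^{-2}$ | Learner |
|---|---|---|
| $s\le 2^d$ | $\sqrt{NK}/\epsilon$ | Theorem 5 |
| $2^d\le s\le\epsilon^{-2}$ | $K/(\epsilon\sqrt s)$ | Theorem 5 |
| $s\ge\epsilon^{-2}$ | $K/(\epsilon^2s)$ | Theorem 3 |

Table 1: The trade-off for $K=N2^d$ and $2^d\le\min\{N,\epsilon^{-2}\}$, omitting logarithms and the factor $1/\lambda$. Theorem 7 matches every row.

## APPENDIX: PROOFS

### A.1 PRELIMINARIES

For a query $q=(\mathbf x,\mathbf y)$, let $\mathcal E_q$ be the pair of events $\{\mathbf y,\ \mathbf x\wedge\mathbf y\}$. Since $B(\mathbf x\wedge\mathbf y)=B(\mathbf x\mid\mathbf y)B(\mathbf y)$, also when $B(\mathbf y)=0$,

$$|B(\mathbf x\mid\mathbf y)-p(\mathbf x\mid\mathbf y)|\le\frac1{p(\mathbf y)}\sum_{E\in\mathcal E_q}|B(E)-p(E)|.\tag{1}$$

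By Jensen's inequality, $\hat p$ is $M$-concentrated for every $M\le m$. Let $\nu$ be $M$-concentrated, and let $p(E)\le\bar p$. Taking $f=t\mathbf 1_E$ gives $\mathbb E\,e^{tM(\nu(E)-p(E))}\le e^{M\bar p t^2}$ for $|t|\le1$. Expanding at $t=0$, and applying Markov's inequality, we get

$$\mathbb E(\nu(E)-p(E))^2\le\frac{2\bar p}M,\qquad \Pr[|\nu(E)-p(E)|\ge x]\le2\exp\Big(-M\min\Big\{\frac{x^2}{4\bar p},\frac x2\Big\}\Big).\tag{2}$$

*Rounding.* Theorems 3 and 5 are trivial if $m<1/\lambda$, so assume $m\ge1/\lambda$. Let $\mathcal N$ consist of the nets whose entries are multiples of $1/(Nm^2)$. Then $\ln|\mathcal N|\lesssim K\ln(Km)$.

Coupling one variable at a time shows that every $p$ is within total variation $1/m^2$ of a member of $\mathcal N$. Replacing $p$ by that member changes the law of $2m$ tuples by at most $2/m$. By (1), it changes each correct answer by at most $2/m$. It also leaves $p(\mathbf y)\ge\lambda/2$. It therefore suffices to prove both theorems for $p\in\mathcal N$.

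**Proof of Observation 1.** Take an arc $Y\to X$ and make all other variables constant. Let $p(Y=1)=\lambda$, let $X=0$ when $Y=0$, and let $p(X=1\mid Y=1)=\frac12\pm2\epsilon$. Let $sq$ always ask for this last probability.

The KL divergence between the two cases is at most $100\lambda\epsilon^2$ per tuple. If $m\le1/(200\lambda\epsilon^2)$, Pinsker's inequality bounds the total variation between the samples by $1/2$. The average of the two mean squared errors is then at least $\frac12(2\epsilon)^2>\epsilon^2$. ∎

### A.2 THE FIRST LEARNER

**Proof of Lemma 2.** We give one rule for each term of the minimum. When a rule has no eligible candidate, it selects arbitrarily.

The first rule minimizes $\max_q\xi_q(p',D)$ over those $p'$ with $D\in\mathcal G_{p'}$. If $D\in\mathcal G_p$, then $p$ is eligible. By Jensen's inequality,

$$\mathbb E\big[\max_q\xi_q(p,D)\mathbf 1(D\in\mathcal G_p)\big]\le\ln(1+5^NC_0),$$

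which gives the first term.

For the second rule, let $P_p(D)$ be the probability of the sample $D$ under $p$. Given positive weights $w$ on $\mathcal N$ that sum to 1, define

$$\mathrm{post}_w(p'\mid D)\ \propto\ w(p')\,P_{p'}(D)\,\mathbf 1(D\in\mathcal G_{p'}),$$

$$v_{w,q}(p)=\sum_{D\in\mathcal G_p}P_p(D)\sum_{p'}\mathrm{post}_w(p'\mid D)\,\xi_q(p',D).$$

By Jensen's inequality,

$$\sum_pw(p)e^{v_{w,q}(p)}\le1+\sum_D\Big[\sum_pw(p)P_p(D)\mathbf 1(D\in\mathcal G_p)\Big]\sum_{p'}\mathrm{post}_w(p'\mid D)\,e^{\xi_q(p',D)}.$$

The bracket is exactly the normalizer of $\mathrm{post}_w(\cdot\mid D)$. After cancelling it, the hypothesis bounds the right side by $1+C_0$.

Let $q_1,\dots,q_s$ be the example queries. Start with uniform weights $w_1$, and set $w_{j+1}(p)\propto w_j(p)\exp(v_{w_j,q_j}(p))$. These weights do not depend on the observed tuples. Each update has normalizer at most $1+C_0$, and $w_{s+1}(p)\le1$. Hence, for every $p$,

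$$\sum_{j=1}^sv_{w_j,q_j}(p)\le\ln|\mathcal N|+s\ln(1+C_0).$$

The rule draws $j$ uniformly from $\{1,\dots,s\}$ and then draws $p'\sim\mathrm{post}_{w_j}(\cdot\mid D)$. Since $q_j\sim sq$ is independent of $w_j$, the quantity to be bounded equals $\frac1s\sum_j\mathbb E\,v_{w_j,q_j}(p)$. ∎

**Proof of Theorem 3.** Let $\mathcal G_p$ contain every sample, and put

$$\xi_q(p,D)=\frac m8\max_{E\in\mathcal E_q}\Big(\sqrt{\hat p(E)}-\sqrt{p(E)}\Big)^2 .$$

By (2), with probability at least $1-2e^{-z}$ we have $|\hat p(E)-p(E)|\le\max\{2\sqrt{p(E)z/m},\,2z/m\}$. This implies $|\sqrt{\hat p(E)}-\sqrt{p(E)}|\le2\sqrt{z/m}$. Thus $\Pr[\xi_q>u]\le4e^{-2u}$, and Lemma 2 applies with $C_0=5$.

Output the selected net $p'$, and let $W=\max_{E\in\mathcal E_q}|\sqrt{p'(E)}-\sqrt{p(E)}|$. Then

$$W^2\le\frac{16}m\big(\xi_q(p,D)+\xi_q(p',D)\big),$$

so $\mathbb EW^2\lesssim J/m$.

If $W\le\sqrt{p(\mathbf y)}$, then $|p'(E)-p(E)|\le3W\sqrt{p(\mathbf y)}$ for both events. By (1), the answer then has error at most $6W/\sqrt{p(\mathbf y)}$. The same bound is trivial if $W>\sqrt{p(\mathbf y)}$. Squaring and averaging proves the theorem. ∎

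### A.3 THE SECOND LEARNER

**Proof of Lemma 4.** Write $B^*=B_p^*$ and $f_N=f$. Define functions of shorter prefixes by

$$f_{i-1}(\mathbf v)=\ln\mathbb E\,e^{f_i(\mathbf v,\zeta)},$$

where $\zeta$ has the law of $V_i$ under $p$ in the row containing $\mathbf v$. Then $f_0=\ln p(e^f)$.

Let $\mathcal F_i$ be generated by the first $i$ columns of the sample, so that $B^*(f_i)$ is $\mathcal F_i$-measurable. It suffices to prove

$$\mathbb E\big[e^{MB^*(f_i)}\mid\mathcal F_{i-1}\big]\le e^{MB^*(f_{i-1})}.$$

Condition on $\mathcal F_{i-1}$. This fixes the law of $V_1,\dots,V_{i-1}$ under $B^*$, the counts $n_r$ for the rows of $V_i$, and which of those rows are used. The entries of column $i$ are independent. So $MB^*(f_i)$ is a sum of independent contributions, one for each row with $B^*(r)>0$.

An unused row contributes a constant. By Jensen's inequality, this constant is at most $MB^*(r)B^*(f_{i-1}\mid r)$.

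For a used row, put $a=MB^*(r)/n_r\le1$ and $\phi(\zeta)=B^*(f_i(\cdot,\zeta)\mid r)$. The row contributes $a\sum_{j=1}^{n_r}\phi(\zeta_j)$, where the $\zeta_j$ are its entries in column $i$. Concavity of $x^a$, followed by convexity of log-sum-exp, gives

$$\mathbb E\,e^{a\phi(\zeta)}\le\big(\mathbb E\,e^{\phi(\zeta)}\big)^a\le e^{aB^*(f_{i-1}\mid r)}.$$

Multiplying over the $n_r$ entries, and then over the rows, proves the claim. ∎

From now on $M=m/4$ and $u_r=mp(r)$. Suppose $r\in\mathcal R$ and $u_r>0$. The row is used whenever $B_p^*(r)\le2p(r)$ and $n_r\ge u_r/2$. By (2),

$$\Pr[r\text{ is unused}]\le4e^{-u_r/16}\qquad(r\in\mathcal R).\tag{3}$$

This is also trivially true when $u_r=0$.

**Proof of Theorem 5.** Put $L=64\ln(Km)$ and $\rho=2KL/m$. Call a row *common* if it contains at least $L$ of the first $m$ tuples, and *rare* otherwise. Let $\mathcal R$ be the set of common rows, and let $\mathrm{Rare}$ be the union of the rare rows, viewed as events.

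Form $\hat p$ and the guarded nets from the other $m$ tuples. Conditional on the first half, both $\hat p$ and $B_p^*$ are $M$-concentrated. Let $\mathcal G_p$ be the set of samples on which

- (i) $p(\mathrm{Rare})\le\rho$;
- (ii) every common row is used in $B_p^*$;
- (iii) $\hat p(\mathrm{Rare})\le2\rho$ and $B_p^*(\mathrm{Rare})\le2\rho$.

We bound the failure probabilities using (2) and (3).

- A row with $u_r>2L$ is rare with probability at most $2e^{-L/8}$. If no such row is rare, then (i) holds.
- A row with $u_r<L/4$ is common with probability at most $2e^{-L/16}$.
- A common row with $u_r\ge L/4$ is unused with probability at most $4e^{-L/64}$.
- Given (i), condition (iii) fails with probability at most $4e^{-KL/8}$.

Hence $\Pr[D\notin\mathcal G_p]\lesssim Ke^{-L/64}=1/m$.

Now put

$$\xi_q(p,D)=\frac M{32\rho}\max_{E\in\mathcal E_q}\big(B_p^*(E\wedge\mathrm{Rare})-\hat p(E\wedge\mathrm{Rare})\big)^2 .$$

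On $\mathcal G_p$, each of the two probabilities in this difference is within $2\rho$ of $p(E\wedge\mathrm{Rare})$. In that range, (2) with $\bar p=\rho$ gives the tail bound $2e^{-Mx^2/(4\rho)}$. Therefore $\Pr[\xi_q>u,\ D\in\mathcal G_p]\le8e^{-2u}$, and Lemma 2 applies with $C_0=9$.

Output $B^*_{p'}$, which the learner can compute from $p'$ and $D$. If $D\in\mathcal G_p$, then also $D\in\mathcal G_{p'}$. By (ii), the nets $B_p^*$ and $B^*_{p'}$ then agree on every tuple outside $\mathrm{Rare}$. So, for $E\in\mathcal E_q$,

$$\big(B^*_{p'}(E)-B^*_p(E)\big)^2\le\frac{64\rho}M\big(\xi_q(p,D)+\xi_q(p',D)\big).$$

The expectation of the right side over $\mathcal G_p$ is $\lesssim KLJ/m^2$. Also, for each fixed query, $\mathbb E(B_p^*(E)-p(E))^2\lesssim p(\mathbf y)/m$ by (2). Apply (1) on $\mathcal G_p$, and bound the error by 1 elsewhere. ∎

**Proof of Proposition 6.** Let $\mathcal R$ contain all rows, and let $\Delta$ be the sum of $B_p^*(r)$ over the unused rows. The OFE net agrees with $B^*_p$ on every tuple whose rows are all used. Both nets therefore give the remaining tuples the same total mass, which is at most $\Delta$. So they differ by at most $\Delta$ on any event.

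By (2), $\|B_p^*(r)\|_4\lesssim(u_r+1)/m$. Minkowski's inequality, Cauchy–Schwarz and (3) give

$$\|\Delta\|_2\lesssim\sum_r\frac{u_r+1}m\,e^{-u_r/64}\lesssim\frac Km .$$

Now apply (2) to $B_p^*$, and then (1). ∎

### A.4 THE LOWER BOUND

**The structure.** Let $k_0=2^{20}$ and $k=2^b=k_02^j$, where $0\le j\le d-2$. The graph has the following nodes.

- A *gate* $Y$ and *address bits* $A_1,\dots,A_b$, all of them roots.
- A *decoder* $I_\omega$ for each nonempty binary string $\omega$ of length at most $b$. Its parents are $A_{|\omega|}$ and, if $|\omega|>1$, the decoder of $\omega$ with its last bit removed.
- $g$ *blocks*, each containing $n$ *switches* $Z_i$. Each switch has $Y$ as its only parent.
- For each switch $i$ and each string $\omega$ of length 20, an *output* $U_{i,\omega}$. Its parents are $Z_i$, $I_\omega$ and the last $j$ address bits.

The in-degree is at most $d$, and there are at most $3k+2k_0gn$ nodes.

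**The prior.** Independently for each switch, choose a uniformly random vector $f_i\in\{\pm1\}^k$, indexed by addresses, and a uniformly random type, *low* or *high*.

Under $p$, the gate is 1 with probability $\lambda$, the address $A$ is uniform, and $I_\omega=1$ exactly when $A$ begins with $\omega$. If $Y=0$, all switches are off. If $Y=1$, a low switch is on with probability $\pi$, and a high switch with probability $2\pi$. Finally, $U_{i,\omega}=1$ exactly when $Z_i=1$, $I_\omega=1$, and $f_i$ is $+1$ at the address formed by $\omega$ and the last $j$ bits. This distribution belongs to $\mathcal{BN}(G)$.

**The queries.** Fix a block and a parameter $\eta\in(0,1]$, and put $\kappa=k^{-1/2}$. For a tuple, define three sets:

- $I$, the full addresses $a$ with $I_a=1$;
- $Z$, the switches of the block that are on;
- $U$, the switches of the block that have some output equal to 1.

Draw $t\in\{\pm1\}^k$ uniformly, and let $T=\{a:t_a=1\}$. Then draw independent signs $\sigma_i$, with mean $\eta\sin(\kappa\langle t,f_i\rangle)$ for a low switch and mean 0 for a high switch. Let $S^\pm=\{i:\sigma_i=\pm1\}$. There are five kinds of query, all conditioned on $Y=1$:

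$$q^\pm:\ I\subseteq T,\ U\cap S^\pm=\emptyset;\qquad q_1:\ Z=\emptyset;\qquad q_2:\ Z=U=\emptyset;\qquad q_3:\ I\subseteq T.$$

Each asks whether certain variables are all 0, so each is a query in our sense.

**Lemma 10** *Let $g=1$, $\gamma=10^{-7}$ and $\delta>0$. Suppose*

$$\mu:=n\pi=400\,\delta\sqrt k/\eta\le1/8,\qquad s_0\eta^2\ln(n/\delta)\le\gamma^2k .$$

*A learner receives $m\ge1/(\lambda\delta)$ tuples and $s_0$ independent pairs $(t,\sigma)$. Suppose its mean squared error, averaged over the prior, is at most $\delta^2$ on each of the five kinds. Then $m>\gamma k/(\lambda\pi)$.*

**Proof.** Suppose instead that $\lambda\pi m\le\gamma k$. Let $B$ be the learner's output. Write $B(q)$ and $p(q)$ for the answers to a query $q$, and put

$$\Gamma=\mathbb E[B(q^-)-B(q^+)].$$

We show that $\Gamma\ge18\delta$, and then that $\Gamma<18\delta$.

*Step 1: the true answers have a gap.* Put $\tau=\sin\kappa\,\cos^{k-1}\kappa\ge0.49\kappa$. Given $t_a=f_i(a)=1$, the mean of $\sin(\kappa\langle t,f_i\rangle)$ over $f_i$ is $\tau$. Condition on the address and on $t$, and use independence of the switches. This gives

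$$\mathbb E\,p(q^\pm)=\tfrac12\big(1-\pi(3\pm\eta\tau)/8\big)^n .$$

Hence

$$\mathbb E[p(q^-)-p(q^+)]\ge\frac{\mu\eta\tau}8\Big(1-\frac\mu2\Big)\ge\frac{\mu\eta\kappa}{20}=20\delta .$$

The assumed accuracy gives $\Gamma\ge18\delta$.

*Step 2: no switch is well understood.* Given the observations, the pairs (type, $f_i$) are independent across switches. Let $\nu_i(f)$ be the posterior probability that switch $i$ is low and $f_i=f$.

Suppose $Y=1$ in $m_1$ tuples, and $Z_i=1$ in $c_i$ tuples. These tuples reveal at most $c_i$ coordinates of $f_i$. For the example pairs $(t^h,\sigma^h)$, define

$$\Lambda_i(f)=\prod_{h\le s_0}\big(1+\eta\,\sigma_i^h\sin(\kappa\langle t^h,f\rangle)\big).$$

In Bayes' rule, keep only the high type in the denominator. This gives

$$\nu_i(f)\le\frac{2^{-k}\,\pi^{c_i}(1-\pi)^{m_1-c_i}\,\Lambda_i(f)}{2^{-c_i}\,(2\pi)^{c_i}(1-2\pi)^{m_1-c_i}}\le2^{-k}e^{2\pi m_1}\Lambda_i(f).\tag{4}$$

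The count $c_i$ has cancelled. This is the purpose of the two types: a switch that has been seen often is probably high.

We have $\ln\Lambda_i(f)\le\eta\sum_h\sigma_i^h\sin(\kappa\langle t^h,f\rangle)$. Given the true parameters, the summands are independent, lie in $[-1,1]$, and have mean at most $\eta$. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta$, all $i$ and $f$ satisfy

$$\ln\Lambda_i(f)\le\eta^2s_0+\eta\sqrt{2s_0\ln(2^kn/\delta)}\le3\gamma k .$$

Let $\mathcal A$ be the event that $\ln\Lambda_i(f)\le3\gamma k$ for all $i$ and $f$, that $m_1\le2\lambda m$, and that $B(q_1)\ge1/2$. It is determined by the observations and $B$. Since $p(q_1)\ge1-2\mu\ge3/4$, Chebyshev's inequality gives

$$\Pr[\mathcal A^c]\le\delta+\frac1{\lambda m}+16\delta^2\le3\delta .$$

Until the end of Step 4, fix observations and an output $B$ in $\mathcal A$.

By (4), $\nu_i$ has mass at most 1 and density at most $e^H$ relative to the uniform distribution, where $H=7\gamma k$. For a unit vector $v$, the uniform probability that $|\langle v,f\rangle|>x$ is at most $2e^{-x^2/2}$. Integrating this tail from $x=\sqrt{2H}$ gives

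$$\nu_i(|\langle v,f\rangle|)\le\sqrt{2H}+3 .$$

For a fresh pair $(t,\sigma)$, the signs $\sigma_i$ are independent given $t$ and the observations. Their means are

$$b_i(t)=\eta\,\nu_i\big(\sin(\kappa\langle t,f\rangle)\big).$$

For a function $F$ of $t$, let $\partial_aF=\frac12(F|_{t_a=1}-F|_{t_a=-1})$. With $\theta=\kappa\langle t,f\rangle$,

$$\partial_a\sin\theta=\sin\kappa\,\big(f(a)\cos\theta\cos\kappa+t_a\sin\theta\sin\kappa\big).$$

After integration against $\nu_i$, the first term in parentheses gives a vector of norm at most $\sqrt{2H}+3$. The second gives a vector of norm at most 1. So, for every $i$ and $t$,

$$\big\|(\partial_ab_i(t))_a\big\|_2\le\eta\kappa\,(\sqrt{2H}+4).\tag{5}$$

*Step 3: what the structure forces.* On $\mathcal A$ we have $B(Y=1)>0$, so we may put $B'=B(\cdot\mid Y=1)$. Under $B'$, the switches are independent of one another and of the address and decoder nodes. Let $\beta_i=B'(Z_i=1)$.

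Let $e_1$ and $e_2$ be the absolute errors of $B$ on $q_1$ and $q_2$. Let $e_3$ be its root-mean-square error on $q_3$, taken over $t$. Then

$$\sum_i\beta_i\le-\ln B(q_1)\le2(1-B(q_1))\le4\mu+2e_1.\tag{6}$$

Condition on the address and decoder nodes. Let $o_i$ be the probability that some output of switch $i$ is 1 when that switch is off. The conditional probability of $U\not\subseteq Z$ is

$$1-\prod_i\big(1-(1-\beta_i)o_i\big)\le1-\prod_i(1-o_i).$$

The right side averages to $B'(U\ne\emptyset\mid Z=\emptyset)$. Since $p(q_1)=p(q_2)$, we obtain

$$B'(U\not\subseteq Z)\le\frac{B(q_1)-B(q_2)}{B(q_1)}\le2(e_1+e_2).\tag{7}$$

*Step 4: the learner's gap is small.* Define

$$h_I(t)=\prod_{a\in I}\frac{1+t_a}2,\qquad F_U(t)=\prod_{i\in U}\frac{1+b_i(t)}2-\prod_{i\in U}\frac{1-b_i(t)}2 .$$

The conditional expectation of $B(q^-)-B(q^+)$ is

$$\Gamma_B=\mathbb E_{(I,U)\sim B'}\,\mathbb E_t[h_IF_U].$$

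Each $b_i$ is odd in $t$, so $\mathbb E_tF_U=0$. Also $|F_U|\le1$ and $|\partial_aF_U|\le\sum_{i\in U}|\partial_ab_i|$.

We use a standard covariance identity on the cube. For $h=\sum_Q\hat h(Q)\prod_{a\in Q}t_a$, define

$$R_ah=\sum_{Q\ni a}\frac{\hat h(Q)}{|Q|}\prod_{a'\in Q\setminus\{a\}}t_{a'} .$$

Parseval's identity gives

$$\mathrm{Cov}(h,F)=\sum_a\mathbb E_t[R_ah\cdot\partial_aF],\qquad \|Rh\|^2:=\sum_a\mathbb E_t(R_ah)^2\le\mathbb E_th^2 .$$

Moreover $R_ah_I\ge0$. It is 0 for $a\notin I$, and for $a\in I$ it equals

$$\frac12\int_0^1\prod_{a'\in I\setminus\{a\}}\frac{1+xt_{a'}}2\,dx .$$

So whenever $U\subseteq Z$,

$$\mathbb E_t[h_IF_U]\le\sum_{i\in Z}\sum_a\mathbb E_t\big[R_ah_I\,|\partial_ab_i|\big].$$

The right side is nonnegative, and it depends only on $I$ and $Z$, which are independent under $B'$. Put $\bar h=\mathbb E_{B'}h_I$. Averaging, and applying Cauchy–Schwarz and (5), gives

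$$\Gamma_B\le B'(U\not\subseteq Z)+\Big(\sum_i\beta_i\Big)\,\|R\bar h\|\,\eta\kappa\,(\sqrt{2H}+4).$$

Now $\bar h(t)$ is the answer of $B$ to $q_3$. The true answer is $|T|/k$, and $R_a(|T|/k)=1/(2k)$. Hence $\|R\bar h\|\le\kappa/2+e_3$.

*Step 5: conclusion.* Insert (6) and (7) and take expectations, bounding the gap by 1 outside $\mathcal A$. Each of $e_1,e_2,e_3$ has second moment at most $\delta^2$. Also $\delta\le\min\{\mu,\kappa\}/2$. By Cauchy–Schwarz,

$$\Gamma\le7\delta+(4\mu+2\delta)\Big(\frac\kappa2+\delta\Big)\eta\kappa\big(\sqrt{14\gamma k}+4\big)\le7\delta+2000\,\delta\big(\sqrt{14\gamma}+4\kappa\big)<18\delta .$$

This contradicts Step 1. ∎

**Proof of Theorem 7.** Let $k$ be the largest power of two that is at most

$$\min\{k_02^{d-2},\ N/6,\ (12800\,\epsilon)^{-2}\}.$$

For suitable $N_0$ and $\epsilon_0$, we have $k\ge k_0$ and $k\gtrsim\min\{2^d,N,\epsilon^{-2}\}$. Put $\ell_0=\ln(N/\epsilon)$ and $\tilde s=s\ell_0$. For a large absolute constant $C_1$, set

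$$g=\max\{1,\lceil C_1\epsilon^2\tilde s\rceil\},\qquad n=\lfloor N/(4k_0g)\rfloor .$$

If $n=0$, then $\epsilon^2\tilde s\gtrsim N$, so $\Psi(Nk,\tilde s)\lesssim k\le\epsilon^{-2}$. In that case Observation 1 proves the theorem. Otherwise, build the graph above and pad it to $N$ nodes with isolated constants. Set

$$\delta=4\epsilon,\qquad s_0=\lfloor2s/g\rfloor,\qquad\eta=\min\Big\{1,\ \gamma\sqrt{k/(s_0\ell_0)}\Big\},$$

and define $\mu$ and $\pi$ as in Lemma 10. Then

$$\mu=1600\,\epsilon\max\big\{\sqrt k,\ \sqrt{s_0\ell_0}/\gamma\big\},$$

which is at most $1/8$ if $C_1$ is large enough.

Let $sq$ choose a block and a kind uniformly, and then draw a query of that kind. Every conditioning event has probability $\lambda$. Suppose a learner achieves $\mathbb E\,\mathrm{err}\le\epsilon^2$ with $m$ tuples. By Observation 1, $m\ge1/(\lambda\delta)$.

Averaged over the prior, some block has mean squared error at most $5\epsilon^2$ on each kind. With probability at least $1/2$, at most $s_0$ example queries belong to that block. This event is independent of the parameters. Conditional on it, each of the five errors is at most $10\epsilon^2\le\delta^2$.

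A one-block learner with $s_0$ pairs $(t,\sigma)$ can simulate this conditional experiment. It draws the parameters of the other blocks itself, and generates their columns and their example queries. It then deletes those blocks from the output net, which changes no answer about the remaining nodes. Lemma 10 therefore gives

$$m>\frac{\gamma kn}{\lambda\mu}\gtrsim\frac{Nk}{\lambda g\mu}.$$

Since $g\le1+C_1\epsilon^2\tilde s$ and $\epsilon\sqrt k\le1$,

$$g\mu\lesssim\epsilon g\sqrt k+\epsilon\sqrt{g\tilde s}\lesssim\epsilon\sqrt k+\epsilon\sqrt{\tilde s}+\epsilon^2\tilde s .$$

Thus $m\gtrsim\Psi(Nk,\tilde s)/\lambda$. Observation 1 supplies the remaining term. ∎

### A.5 THE COROLLARIES

**Proof of Corollary 8.** Since $J\le N+1$, Theorem 3 gives $m_G^*(s)\lesssim N/(\lambda\epsilon^2)$. We need therefore only consider values of $m$ with $\ln(Km)\lesssim\ell$.

Theorem 3 then gives $m_G^*(s)\lesssim(1+K\ell/s)/(\lambda\epsilon^2)$. This settles the case $s>K\ell$. If $s\le K\ell$, then $J\lesssim\min\{N,K\ell/s\}$, and Theorem 5 gives

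$$m_G^*(s)\lesssim\frac1\lambda\Big[\frac1{\epsilon^2}+\min\Big\{\frac{\sqrt{NK\ell}}\epsilon,\ \frac{K\ell}{\epsilon\sqrt s}\Big\}\Big].$$

Together these prove the upper bound. The second claim follows from Theorem 7, because $\Psi(K\ell,s)\le\ell\,\Psi(K,s)$ and $\Psi(K,s\ell_0)\ge\Psi(K,s)/\ell_0$. ∎

**Proof of Corollary 9.** In parts 1 and 2, the lower bounds are Theorem 7 with $s=0$. The upper bounds are Proposition 6 and Theorem 3, respectively. Part 3 follows from Corollary 8 and Observation 1. ∎
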